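# How Much Control Does Empowerment Measure? Sharp Bounds for Goal-Reaching in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned reinforcement learning (GCRL), mutual information skill learning (MISL), and empowerment all quantify an agent's control over its future. Modirshanechi, Eysenbach, Dayan, and Schulz recently connected the three, but their links to multi-step Klyubin empowerment assume deterministic dynamics. The obstacle is that an agent reacting to noise can control its final state perfectly while its actions say nothing about that state. We determine how far these links extend to stochastic environments. First, if $n$ states are surely reachable, then empowerment is at least $\frac12\log n-12$ at every horizon. The factor $\frac12$ is optimal, even if every state is surely reachable. Second, if empowerment is a fraction $x$ of the logarithm of the number of states, then the largest possible fraction for goal-behavior mutual information is asymptotically $\sum_{j\ge1}\min\{x,2^{-j}\}$. In particular, the deterministic bound does not survive with any constant factor. Third, at a fixed horizon $K\ge2$, it survives with the factor $K-1$ and an additive constant, and with no smaller factor. One sampling scheme yields all the inequalities, and one family of environments shows that they are sharp.

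## 1 Introduction

There are three common ways to say that an agent is in control. In GCRL, it can reach the goals it is given. In MISL, its skills lead to distinguishable outcomes. In the theory of empowerment [2, 3], its action sequence can carry much information about its final state.

Modirshanechi et al. [1] connect these views through *goal sensitivity*. For deterministic environments with $N_s$ states, they prove (Propositions B.2 and C.1 of [1])

$$
\mathrm{Emp}=\log\big(1+N_s\,\mathcal C^*_{\rm ET}\big)
\qquad\text{and}\qquad
\max_\pi I^\pi(G;S_K)\le \mathrm{Emp}. \tag{1}
$$

Here $\mathcal C^*_{\rm ET}$ is the maximal goal sensitivity for reaching a goal at exactly time $K$, and $G$ is a uniformly sampled goal. $\mathrm{Emp}$ is their generalized Klyubin empowerment: the largest mutual information (MI) between $A_{0:K-1}$ and $S_K$ over history-dependent policies. They interpret it as counting the surely reachable states.

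The argument behind (1) breaks down under noise. Suppose the environment shows the agent a uniform $X\in\mathbb Z_n$ and then moves it to $X+A$, where $A$ is its action. All $n$ targets are surely reachable. Yet if the agent pursues a random target, its action is independent of its final state. To obtain a large MI, it must let the noise influence which goal it pursues, and over several steps it must do so without knowing the future noise. *How much of an agent's control can always be made visible in its actions alone?*

We answer this question with three pairs of matching bounds.

**Contribution 1. Empowerment captures half of the information in sure reachability, and in general no more** (Theorem 4.1). The count $e^{\rm Emp}$ is always at least a constant times the square root of the number of surely reachable states. The square root is already necessary at horizon 3.

**Contribution 2. An explicit curve replaces the deterministic bound on goal-behavior MI** (Theorems 5.1 and 5.2). The curve is piecewise linear, with infinitely many pieces and infinite slope at zero. The upper bound also applies to the terminal-state MISL objective.

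**Contribution 3. At horizon $K$, the worst-case loss is exactly a factor $K-1$** (Theorem 5.3). This holds up to an additive constant that does not depend on the numbers of states, actions, or skills.

## 2 Related work

**Empowerment with feedback.** Empowerment was originally defined for open-loop action sequences [2, 3]. Gregor et al. [4] showed that this can severely underestimate control in stochastic environments. One remedy replaces action sequences by closed-loop skills [4, 5]. Another replaces MI by directed information [7, 8, 9]. The definition in [1] keeps the MI between actions and the final state but allows feedback in the policy. Our results compare this definition with the skill-based one.

**Bounds between goal-reaching and empowerment.** Besides [1], the closest work is that of Ruiz-Serra, Gavenčiak, and Heitzig [6]. Using Massey's converse [7], they bound goal-trajectory MI by a directed-information capacity. They also point out that ordinary data processing is unavailable under feedback. Their capacity conditions on the intermediate states, whereas $\mathrm{Emp}$ leaves those states hidden, so their bound does not apply to $\mathrm{Emp}$. We know of no earlier lower bound on $\mathrm{Emp}$ in terms of goal-reaching for general multi-step stochastic environments.

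**Communication through actions.** Actions that serve both control and signaling have been studied in repeated games and in coordination problems with i.i.d. states [10, 11, 12]. Chen and Gündüz [13] use shared randomness to embed messages in a policy without changing its distribution. Our setting is a single episode of an arbitrary environment, with an observer who sees only actions.

**Tools we borrow.** Our sampling scheme is inspired by rejection sampling with shared randomness [14] and by the strong functional representation lemma [15]. The analysis of our examples uses the disjoint-events bound of Erdős and Tetali [16], a decomposition into nearly uniform parts in the spirit of [17], and the collision argument from privacy amplification [18]. We prove the versions we need.

## 3 Notation and preliminaries

An environment has a finite state space $\mathcal S$ of size $N_s$, finite action sets $\mathcal A(s)$, and transition probabilities $p(s'|s,a)$. We fix an initial state and a horizon $K$ and omit both from the notation. Logarithms are natural unless marked otherwise, and $x^+:=\max\{x,0\}$.

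**Empowerment.** Write $A:=A_{0:K-1}$. As in [1, Appendix B],

$$
\mathrm{Emp}:=\max_\pi I^\pi(A;S_K),
$$

where $\pi$ ranges over randomized policies that may depend on the whole history.

**Goal-reaching.** For the exact-timing formulation $\mathrm{ET}(K)$, let $J^*(g):=\max_\pi p^\pi(S_K=g)$. A state $g$ is *surely reachable* if $J^*(g)=1$. By [1, Theorem 5.1], the maximal goal sensitivity satisfies

$$
1+N_s\,\mathcal C^*_{\rm ET}=\sum_{g\in\mathcal S}J^*(g).
$$

We write $I_{\rm goal}$ for the maximum of $I(G;S_K)$ over goal-conditioned policies, with $G\sim{\rm Unif}(\mathcal S)$.

**Skill ensembles.** An *ensemble* consists of a positive prior $p(z)$ on $N_z$ skills and a policy $\pi_z$ for each skill. The skill $Z$ is drawn before the episode, and the agent then follows $\pi_Z$. The information density of the ensemble is

$$
\iota:=\log\frac{p(Z|S_K)}{p(Z)},\qquad\text{so that}\qquad \mathbb E[\iota]=I(Z;S_K).
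$$

With a uniform prior, $I(Z;S_K)$ is the MISL objective that [1] matches to $\mathrm{ET}(K)$. Goal-conditioned policies are the special case $Z=G$.

**Summary of standing assumptions.** All spaces are finite, and the agent observes the state. Our inequalities need no further assumption.

## 4 Empowerment counts at least the square root of the surely reachable states

Our first result replaces the identity in (1). The proof is in Appendices A.3 and B.4.

**Theorem 4.1.**

1. *In every environment and at every horizon, if a set of $n$ goals has average optimal success probability $J$, then*
$$
\boxed{\ \mathrm{Emp}\ \ge\ \tfrac12\,J\log n-12.\ }
$$
*In particular, $\mathrm{Emp}\ge\frac12\big(\mathcal C^*_{\rm ET}+N_s^{-1}\big)\log N_s-12$.*
2. *For $K=3$, there are environments in which $n\to\infty$ states are surely reachable, all other states have $J^*(g)=0$, and*
$$
\mathrm{Emp}=\big(\tfrac12+o(1)\big)\log n=\big(\tfrac12+o(1)\big)\log\big(1+N_s\,\mathcal C^*_{\rm ET}\big).
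$$
3. *For every $\varepsilon>0$, there are a horizon $K$ and arbitrarily large environments in which every state is surely reachable and $\mathrm{Emp}\le(\frac12+\varepsilon)\log N_s$.*

In part 3, goal-reaching performance, goal sensitivity, and goal-behavior MI all take their largest possible values. Nevertheless, no policy makes the actions reveal much more than half of the bits of the final state.

There is no corresponding upper bound on empowerment in terms of goal sensitivity. If $S_1$ is random and absorbing, the agent has no control, but it can copy $S_1$ into its next action.

## 5 Empowerment bounds goal-behavior MI with an exactly determined loss

### 5.1 Any one scale of information can be made visible

The horizon-free bounds follow from one inequality (proof in Appendix A.3).

**Theorem 5.1.** *For every ensemble and every $t\ge0$,*

$$
\boxed{\ \int_t^{2t}\Pr(\iota>u)\,du\ \le\ \mathrm{Emp}+11.\ }
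$$

The intuition is as follows. The agent first follows the mixture of its skills without committing to one. It continues until its action string has probability below $e^{-t}$. That string serves as the address of a public random list of about $e^t$ skills. A list of this size still contains a skill compatible with the hidden history, and the agent commits to such a skill.

The final state then carries $\iota$ nats about the skill. Of these, $t$ are lost because the observer does not know which member of the list was chosen. The rest are informative about the address, which has at least $t$ nats of entropy. This gives $\min\{t,(\iota-t)^+\}$ nats, whose expectation is the integral above. For $n$ surely reachable goals, $\iota=\log n$ and the best choice is $t=\frac12\log n$.

### 5.2 Different scales cannot always be made visible together

Theorem 5.1 uses a different policy for each $t$. Summing over dyadic values of $t$ therefore looks wasteful, but it gives the exact answer. Define

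$$
\Psi(x):=\sum_{j\ge1}\min\{x,2^{-j}\}.
$$

This function linearly interpolates the values $\Psi(2^{-m})=(m+1)2^{-m}$, and it equals 1 for $x\ge\frac12$.

**Theorem 5.2.**

1. *Every ensemble with a uniform prior satisfies*
$$
\boxed{\ I(Z;S_K)\ \le\ \sum_{j\ge1}\min\big\{\mathrm{Emp}+11,\ 2^{-j}\log N_z\big\}.\ }
$$
*In particular, $I_{\rm goal}/\log N_s\le\Psi\big((\mathrm{Emp}+11)/\log N_s\big)$.*
2. *For every $x\in(0,\frac12]$ and $\varepsilon>0$, there are a horizon $K$ and arbitrarily large environments with*
$$
\mathrm{Emp}\le(x+\varepsilon)\log N_s\qquad\text{and}\qquad I_{\rm goal}\ge(\Psi(x)-\varepsilon)\log N_s .
$$

The proof is in Appendices A.3 and B.4. Since $\Psi(x)/x\sim\log_2(1/x)$ as $x\to0$, no inequality $I_{\rm goal}\le c\,\mathrm{Emp}+c'$ holds with universal constants. However, the loss grows very slowly: part 1 gives $I_{\rm goal}\le(\mathrm{Emp}+11)(2+\log_2\log N_s)$ for $N_s\ge3$.

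### 5.3 The horizon limits the number of conflicting scales

A short episode offers only a few moments at which to commit. This gives a bound that does not depend on the size of the environment (proof in Appendices A.4 and B.4).

**Theorem 5.3.** *Let $K\ge2$.*

1. *Every ensemble, with any prior, satisfies*
$$
\boxed{\ I(Z;S_K)\ \le\ (K-1)\,(\mathrm{Emp}+11).\ }
$$
2. *For every $\varepsilon>0$, there are environments with arbitrarily large $I_{\rm goal}$ and $I_{\rm goal}\ge(K-1-\varepsilon)\,\mathrm{Emp}$.*

For $K=1$, data processing gives $I(Z;S_1)\le\mathrm{Emp}$. For $K=2$, part 1 shows that only an additive constant is lost. Hence 3 is the shortest horizon at which Theorem 4.1(2) can hold.

## 6 Walks with scrambled actions attain all three bounds

In our examples, the agent walks through a layered random graph from a random starting vertex. A fresh random shift relabels its actions at each step.

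**Parameters.** Fix $k\ge2$ and $0=\sigma_0<\sigma_1<\dots<\sigma_k=1$. Put $\lambda_r:=\sigma_r-\sigma_{r-1}$ and $\lambda:=\max_r\lambda_r$. Fix a random variable $T$ with finite support in $\{1,\frac12,\frac14,\dots\}$. We let $n\to\infty$ through those powers of two for which every $n^T$ is an integer. Write $L:=\log n$ and $d_r:=\lfloor2n^{\lambda_r}L^2\rfloor$.

**The graph.** We use the graph of Lemma B.1. It has layers $0,\dots,k$ with $n$ vertices each, and every vertex of layer 0 has a path to every vertex of layer $k$. A vertex $v$ in layer $r-1$ has between $d_r/4$ and $d_r$ successors. Fix a map $\psi_v$ from $\mathbb Z_{d_r}$ onto these successors that is at most four-to-one.

**The walk.** The initial state has one action. At time $r=1,\dots,k$, the state is $(V_{r-1},X_r)$. Here $V_0$ is uniform on layer 0, and each $X_r$ is a fresh uniform element of $\mathbb Z_{d_r}$. The action $A_r\in\mathbb Z_{d_r}$ leads to

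$$
V_r=\psi_{V_{r-1}}(A_r+X_r).
$$

**The readout.** After the last action, the environment draws $T$ and reveals that fraction of the bits of $V_k$. Precisely, it identifies layer $k$ with the polynomials of degree less than $1/T$ over the field with $n^T$ elements. It draws a uniform field element $\xi$, except that $\xi:=0$ if $T=1$. The state at time $K:=k+1$ is the absorbing state

$$
S_K=\big(T,\ \xi,\ V_k(\xi)\big).
$$

Each value of $T$ contributes at most $n$ final states. Hence $n\le N_s\le n^{1+\lambda+o(1)}$.

**Proposition 6.1.** *In these environments, $I_{\rm goal}\ge\mathbb E[T]\,L-O(1)$. Moreover,*

$$
\limsup_{n\to\infty}\frac{\mathrm{Emp}}{L}\ \le\ \int_\alpha^{\alpha+\beta}\Pr(T>u)\,du
$$

*for some $\alpha,\beta\ge0$ with the following properties:*

1. *$\beta\le\alpha+\lambda$.*
2. *If $\sigma_{k-1}\le\frac12$, then $\alpha\ge\sigma_{j-1}$ and $\beta\le\sigma_j$ for some $j\in\{1,\dots,k\}$.*

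The proof is in Appendices B.1–B.3. Informally, the actions reveal $\beta L$ nats of $V_k$ and leave $\alpha L$ nats hidden. Property 1 says that, when the steps are small, the actions cannot reveal much more than they leave hidden. Every policy is therefore limited by windows of the form $[t,2t]$, as in Theorem 5.1.

## 7 Conclusion

The deterministic links in [1] between goal-reaching, skill diversity, and Klyubin empowerment extend to all finite stochastic environments, but with unavoidable losses. Sure reachability loses a factor of two. Goal-behavior MI loses a factor $K-1$ at a fixed horizon, and it follows the curve $\Psi$ when the horizon is unrestricted. Large goal-behavior MI therefore forces large empowerment on the scale of $\log N_s$, although the two can differ by an arbitrarily large factor.

**Limitations.** Our results concern the terminal state and the exact-timing formulation. The lower bounds on empowerment use history-dependent policies, as the definition in [1] allows; we do not treat the maximum over Markov policies. The examples are asymptotic, have large action sets, and rely on a probabilistic existence argument. Theorem 5.2 is sharp when empowerment is a fixed fraction of $\log N_s$, and we do not claim sharpness when it stays bounded. The constants 11 and 12 are not optimized.

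---

## Appendix A. Proofs of the general inequalities

### A.1 Histories and action strings

Fix an ensemble and write $Y:=S_K$. Unless it is conditioned on the variable $U$ introduced below, $p(\cdot)$ refers to the law of this ensemble. For an action string $\mathbf a$, we write $p(\mathbf a)$ for the probability that $A$ starts with $\mathbf a$.

Let $h=(a_0,s_1,\dots,a_{t-1},s_t)$ be a history, with action string $\mathbf a(h)$ and prefixes $h_i$. Define

$$
q(h):=\prod_{i<t}p(s_{i+1}|s_i,a_i),\qquad w_z(h):=\prod_{i<t}\pi_z(a_i|h_i),\qquad w(h):=\sum_zp(z)w_z(h).
$$

Then $p(z,h)=p(z)w_z(h)q(h)$. We use the following fact twice.

**(F)** Fix an action string $\mathbf a$. Let $\mathcal H$ be a set of histories, none extending another, whose action strings are prefixes of $\mathbf a$. Then $\sum_{h\in\mathcal H}q(h)\le1$.

To see this, play $\mathbf a$ open-loop, and halt if an action is unavailable. The numbers $q(h)$ are then probabilities of disjoint events.

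**Lemma A.1.** $\mathbb E\big[(\iota+\log p(A))^+\big]\le1/e$.

*Proof.* Summing over full histories of positive probability, and using $w_z\le1$ and (F),

$$
\mathbb E\big[p(A)e^\iota\big]=\sum_hp(\mathbf a(h))\,q(h)\sum_zw_z(h)\,p(z|s_K)\le\sum_{\mathbf a}p(\mathbf a)\sum_{h:\,\mathbf a(h)=\mathbf a}q(h)\le1 .
$$

The claim follows from $x^+\le e^{x-1}$. $\square$

### A.2 The commitment lemma

A *commitment rule* consists of two objects:

- a nonempty prefix-closed set $\mathcal T$ of action strings of positive probability;
- a function $M:\mathcal T\to[1,\infty)$ that does not increase when a string is extended, and that satisfies $\sum_\ell1/M(\ell)\le1$, where $\ell$ ranges over the maximal strings of $\mathcal T$.

Let $B$ be the shortest prefix of $A$ outside $\mathcal T$, with $B:=\bot$ if $A\in\mathcal T$. For a possible value $b\ne\bot$, let $M_b$ be the value of $M$ at $b$ without its last action.

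**Lemma A.2.** *For every commitment rule, there are a random variable $U$ and history-dependent policies $\pi^U$ with the following property. If $U$ is drawn before the episode and $\pi^U$ is then run, the trajectory has the same law as under the ensemble, and*

$$
I(A;Y|U)\ \ge\ \mathbb E\Big[\mathbf 1_{B\ne\bot}\min\Big\{\log\frac1{p(B)},\ (\iota-\log M_B)^+\Big\}\Big]-15\log2 .
$$

*In particular, $\mathrm{Emp}$ is at least the right-hand side.*

*Proof.* For each possible $b\ne\bot$ and each $z$, let

$$
\rho_{b,z}:=M_b\,p(z)+p(z|b).
$$

Splitting every skill into equally many identical copies changes neither the trajectory law nor $\iota$. We may therefore assume that $\rho_{b,z}\le1$ for all $b,z$.

**Step 1: Delaying the choice of skill.** We first generate the ensemble law in a different way. The agent starts uncommitted. At a history $h$ of length less than $K$, an *offer* is a pair $(a,z)$ such that $b:=\mathbf a(h)a\notin\mathcal T$ and

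$$
\mu:=p(z)\,w_z(h)\,\pi_z(a|h)>0 .
$$

An uncommitted agent sets its *remaining mass* to $w:=w(h)$ and considers the offers in a fixed order.

- It accepts the current offer with probability $\eta:=\mu/w$. It then sets $Z:=z$, plays $a$, and follows $\pi_z$ for the rest of the episode.
- If it rejects the offer, it replaces $w$ by $w-\mu$.
- If it rejects all offers, it plays an action $a$ with $\mathbf a(h)a\in\mathcal T$, chosen with probability $\sum_zp(z)w_z(h)\pi_z(a|h)/w$.

If the agent is still uncommitted at time $K$, it draws $Z$ from the posterior given the trajectory.

A *checkpoint* $(h,i)$ is the situation of being uncommitted at $h$ after rejecting the first $i\ge0$ offers there. By induction, a checkpoint with remaining mass $w$ is reached with probability $q(h)w$. An offer at $h$ is therefore reached and accepted with probability $q(h)\mu$. It follows that the *run* $\omega:=(Z,\text{trajectory})$ has the ensemble law.

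**Step 2: Adding public randomness.** Let $U=(U_{b,z})$ have independent uniform entries in $[0,1]$. A run determines the sequence of offers it meets, and these have distinct pairs $(b,z)$. We write $\eta_j,\rho_j,U_j$ for the quantities of its $j$th offer. The subscript $*$ denotes the accepted offer, if there is one.

Put $\theta_j:=\max\{\rho_j,\eta_j\}\le1$, and replace the acceptance probability $\eta_j$ by

$$
\frac{\eta_j}{\theta_j}\,\mathbf 1_{U_j\le\theta_j}.
$$

This has mean $\eta_j$, and each entry of $U$ is used at most once in a run. So $\omega$ still has the ensemble law. For fixed $U$, let $\pi^U$ be the conditional law of the next action given the history. This policy generates the same trajectory law as the procedure.

Given $\omega$, the entries of $U$ are independent. The accepted entry is uniform on $[0,\theta_*]$, and unused entries are uniform on $[0,1]$. A rejected entry has the non-decreasing density

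$$
g_j(u):=\frac{1-(\eta_j/\theta_j)\mathbf 1_{u\le\theta_j}}{1-\eta_j}.
$$

Almost surely,

$$
\frac{p(\omega|U)}{p(\omega)}=\frac1{\theta_*}\prod_{j\text{ rejected}}g_j(U_j), \tag{2}
$$

where the first factor is omitted if $B=\bot$.

**Step 3: The remaining mass is rarely small.** At a checkpoint, let $x:=1/\big(M(\mathbf a(h))\,w\big)$. This quantity never decreases along a run. Let $X$ be the maximum of 1 and the value of $x$ at the run's last checkpoint. We claim that

$$
\Pr(X>c)\le1/c\qquad\text{for all }c\ge1 .
$$

Consider the checkpoints at which $x$ exceeds $c$ for the first time. A checkpoint determines all earlier ones, so their histories are distinct and none extends another. Assign each of them to a maximal string $\ell\in\mathcal T$ that extends $\mathbf a(h)$. Its probability is $q(h)w\le q(h)/(cM(\ell))$. By (F), the checkpoints assigned to $\ell$ have total probability at most $1/(cM(\ell))$. Summing over $\ell$ proves the claim. Consequently,

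$$
\mathbb E\log(1+X)\le\log2+\int_1^\infty\frac{dc}{c(1+c)}=2\log2. \tag{3}
$$

Let $x_j$ be the value of $x$ just before offer $j$. Since $\mu\le p(z)\le\rho_{b,z}/M_b$, we have

$$
\eta_j\le\rho_jx_j. \tag{4}
$$

Define $\phi_{b,z}:=(1+U_{b,z}/\rho_{b,z})^{-2}\in(0,1]$, a soft indicator that $z$ is on the list with address $b$. By (4), $U_*\le\theta_*\le\rho_*X$. Hence (3) gives

$$
\mathbb E\big[\mathbf 1_{B\ne\bot}\log(1/\phi_*)\big]\le4\log2. \tag{5}
$$

The variable $\phi_{b,z}$ is decreasing in $U_{b,z}$, and its mean under the uniform law is $\rho_{b,z}/(1+\rho_{b,z})$. Since each $g_j$ is non-decreasing,

$$
\mathbb E[\phi_{b,z}|\omega]\le\rho_{b,z}\qquad\text{for every pair except the accepted one.} \tag{6}
$$

**Step 4: Rejections reveal little about $U$.** For a rejected offer, Jensen's inequality gives

$$
\mathbb E[\log g_j(U_j)|\omega]\le\log\int_0^1g_j^2=\log(1+\chi_j),\qquad
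\chi_j:=\frac{\eta_j^2(1-\theta_j)}{\theta_j(1-\eta_j)^2}\le\frac{\eta_j}{\theta_j}\cdot\frac{\eta_j}{1-\eta_j}.
$$

By (4), $\eta_j/\theta_j\le\min\{1,x_j\}\le2x_j/(1+x_j)$. The rejection changes $x_j$ to $x_j':=x_j/(1-\eta_j)$. Thus $\chi_j\le2(x_j'-x_j)/(1+x_j)$, and

$$
\log(1+\chi_j)\le2\log\frac{1+x_j'}{1+x_j}.
$$

Because $x$ never decreases, these terms sum to at most $2\log(1+X)$. By (3),

$$
\mathbb E\sum_{j\text{ rejected}}\log g_j(U_j)\le4\log2. \tag{7}
$$

Now define weights that depend on $U$. Let $\nu(\omega):=p(\omega)\phi_*/\rho_*$ if $B\ne\bot$, and $\nu(\omega):=p(\omega)$ otherwise. Summing over the runs with a given value of $B$ gives

$$
\nu(b)=\sum_zp(b,z)\frac{\phi_{b,z}}{\rho_{b,z}},\qquad\nu(\bot)=\Pr(B=\bot).
$$

The log-sum inequality, together with (2), (5), (7), and $\rho_*\le\theta_*$, yields

$$
\mathbb E\log\frac{p(B|U)}{\nu(B)}\le\mathbb E\log\frac{p(\omega|U)}{\nu(\omega)}\le8\log2. \tag{8}
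$$

**Step 5: Decoding the address.** Let $r(z,y):=p(z|y)/p(z)$, so that $r(Z,Y)=e^\iota$ and $\sum_zp(z)r(z,y)=1$. Define $f(\bot,y):=1$ and

$$
f(b,y):=1+\min\Big\{\frac1{p(b)},\ \frac1{M_b}\sum_z\phi_{b,z}\,r(z,y)\Big\},\qquad D(y):=\sum_b\nu(b)f(b,y),
$$

where the last sum includes $\bot$. Given $(Y,U)$, the map $b\mapsto\nu(b)f(b,Y)/D(Y)$ is a probability distribution. Gibbs' inequality and (8) therefore give

$$
I(A;Y|U)\ge I(B;Y|U)\ge\mathbb E\log f(B,Y)-\mathbb E\log D(Y)-8\log2. \tag{9}
$$

If $B\ne\bot$, keeping only the term $z=Z$ in $f$ shows that

$$
\log f(B,Y)\ge\min\Big\{\log\frac1{p(B)},\ (\iota-\log M_B)^+\Big\}-\log\frac1{\phi_*}. \tag{10}
$$

It remains to bound $D(Y)$. Condition on $\omega$, and first let $b\notin\{B,\bot\}$. By conditional independence, (6), $\phi^2\le\phi$, and $M_b\ge1$,

$$
\frac{\mathbb E[\phi_{b,z}f(b,Y)|\omega]}{\rho_{b,z}}\le1+r(z,Y)+\frac1{M_b}\sum_{z'}\rho_{b,z'}r(z',Y)\le2+r(z,Y)+\sum_{z'}p(z'|b)\,r(z',Y).
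$$

Multiply by $p(b,z)$, sum over these $b$ and all $z$, and add the term for $\bot$. The total is at most $2+1+1=4$.

For $b=B\ne\bot$, we have $f(B,Y)\le2/p(B)$. Moreover, (6) and $\rho_*\ge p(Z|B)$ give

$$
\mathbb E[\nu(B)|\omega]\le\frac{p(B,Z)}{\rho_*}+\sum_{z\ne Z}p(B,z)\le2p(B).
$$

So this term also contributes at most 4. Hence $\mathbb E[D(Y)]\le8$, and $\mathbb E\log D(Y)\le3\log2$. Inserting this, (10), and (5) into (9) proves the lemma. $\square$

### A.3 Proofs of Theorem 5.1, Theorem 4.1(1), and Theorem 5.2(1)

*Theorem 5.1.* Take $\mathcal T:=\{\mathbf a:p(\mathbf a)\ge e^{-t}\}$ and $M:=e^t$. The maximal strings of $\mathcal T$ describe disjoint events, so there are at most $e^t$ of them. This is therefore a commitment rule.

If $B\ne\bot$, then $\log(1/p(B))>t$. If $B=\bot$, then $(\iota-t)^+\le(\iota+\log p(A))^+$. Lemmas A.1 and A.2 give

$$
\mathrm{Emp}\ge\mathbb E\min\{t,(\iota-t)^+\}-\tfrac1e-15\log2 .
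$$

The expectation equals $\int_t^{2t}\Pr(\iota>u)\,du$, and $1/e+15\log2<11$. $\square$

*Theorem 4.1(1).* Let $Z$ be uniform on the $n$ goals, and let $\pi_z$ be optimal for reaching $z$. For $x\ge0$,

$$
\Pr\big(Y=Z,\ p(Z|Y)\le e^{-x}\big)\le\sum_y\Pr(Y=y)\,e^{-x}=e^{-x}.
$$

Hence $\Pr(\iota>\log n-x)\ge J-e^{-x}$. Theorem 5.1 with $t=\frac12\log n$ gives

$$
\mathrm{Emp}+11\ge\int_0^t(J-e^{-x})\,dx\ge Jt-1.\qquad\square
$$

*Theorem 5.2(1).* With a uniform prior, $\iota\le\log N_z$. Put $t_j:=2^{-j}\log N_z$. Then

$$
I(Z;Y)\le\mathbb E[\iota^+]=\sum_{j\ge1}\int_{t_j}^{2t_j}\Pr(\iota>u)\,du .
$$

The $j$th integral is at most $t_j$, and by Theorem 5.1 it is at most $\mathrm{Emp}+11$. $\square$

### A.4 Proof of Theorem 5.3(1)

First suppose that $A_0$ is constant under the ensemble. Put $\kappa_j:=\log(1/p(A_{0:j}))$, so that $0=\kappa_0\le\dots\le\kappa_{K-1}$.

For $j\in\{1,\dots,K-1\}$, let $\mathcal T$ consist of the positive-probability strings of length at most $j$. Set $M(\ell):=1/p(\ell)$ for strings of length $j$. For a shorter string, let $M$ be the maximum of $M(\ell)$ over its extensions $\ell\in\mathcal T$ of length $j$. This is a commitment rule with $B=A_{0:j}$ and $\log M_B=\kappa_{j-1}$. The quantity inside the expectation in Lemma A.2 is

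$$
\min\{\kappa_j,(\iota-\kappa_{j-1})^+\}\ \ge\ \min\{\iota^+,\kappa_j\}-\min\{\iota^+,\kappa_{j-1}\}.
$$

The right-hand sides sum over $j$ to $\min\{\iota^+,\kappa_{K-1}\}\ge\iota-(\iota-\kappa_{K-1})^+$. By Lemma A.1, this has expectation at least $I(Z;Y)-1/e$. Hence, for some $j$, Lemma A.2 gives

$$
I(A;Y|U)\ge\frac{I(Z;Y)}{K-1}-11. \tag{11}
$$

Now consider a general ensemble. Conditioning on $A_0=a$ gives an ensemble with prior $p(z|a)$ and a constant first action. Apply (11) to each of these ensembles, with independent variables $U^a$, and let $U:=(U^a)_a$.

The agent draws $A_0$ from its ensemble law, independently of $U$, and then follows the policy constructed for that action. The trajectory has the ensemble law. Since $A_0$ is independent of $U$, we have $I(A_0;Y|U)=I(A_0;Y,U)\ge I(A_0;Y)$. Therefore

$$
\begin{aligned}
\mathrm{Emp}&\ge I(A_0;Y|U)+I(A;Y|A_0,U)\\
&\ge I(A_0;Y)+\frac{I(Z;Y|A_0)}{K-1}-11\ \ge\ \frac{I(Z;Y)}{K-1}-11 .
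\end{aligned}
$$

The last step uses $I(Z;Y)\le I(A_0;Y)+I(Z;Y|A_0)$. $\square$

## Appendix B. Proofs for the examples

Throughout this appendix, $k$, $\sigma$, and the law of $T$ are fixed. Implicit constants may depend on them.

### B.1 The graph

**Lemma B.1.** *For all large $n$, there is a graph with layers $0,\dots,k$ of $n$ vertices each, and edges directed from each layer to the next, such that:*

- **(G1)** *In the bipartite graph between layers $r-1$ and $r$, all degrees lie in $[d_r/4,d_r]$.*
- **(G2)** *Every vertex of layer $0$ has a path to every vertex of layer $k$.*
- **(G3)** *If $P$ and $Q$ are nonempty subsets of layers $i<i'$, then every family of edge-disjoint paths from $P$ to $Q$ has size at most*
$$
e^2\,|P||Q|\,n^{\sigma_{i'}-\sigma_i-1}L^{2k}+3L\,(|P|+|Q|).
$$

*Proof.* Include each edge between layers $r-1$ and $r$ independently with probability $n^{\lambda_r-1}L^2$. This is below 1 for large $n$ because $\lambda_r<1$. We show that each property holds with probability tending to 1.

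(G1) follows from Chernoff's bound and a union bound, since the expected degree is $n^{\lambda_r}L^2$.

For (G2), fix a starting vertex and let $R_r$ be the set it reaches in layer $r$. Condition on $R_{r-1}$, and suppose $|R_{r-1}|\ge n^{\sigma_{r-1}}$. Each vertex of layer $r$ then lies in $R_r$ independently, with probability at least $1-\exp(-n^{\sigma_r-1}L^2)$. For $r<k$, the mean of $|R_r|$ is at least $n^{\sigma_r}L^2/2$, so $|R_r|\ge n^{\sigma_r}$ except with probability $e^{-\Omega(L^2)}$. For $r=k$, some vertex is missed with probability at most $ne^{-L^2}$. A union bound over the starting vertices gives (G2).

For (G3), the expected number of paths from $P$ to $Q$ is at most $\mu:=|P||Q|n^{\sigma_{i'}-\sigma_i-1}L^{2k}$. Edge-disjoint paths are present independently, so $m$ such paths exist with probability at most $\mu^m/m!\le(e\mu/m)^m$. For $m\ge e^2\mu+3L(|P|+|Q|)$, this is at most $n^{-3(|P|+|Q|)}$. The sum over all $i,i',P,Q$ is $O(n^{-4})$. $\square$

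### B.2 The readout and the lower bound on $I_{\rm goal}$

Fix a value of $T$. Two distinct vertices of layer $k$ agree at $\xi$ with probability at most $n^{-T}/T$. Let $(V,W)$ be independent of $\xi$, with $V$ in layer $k$.

Given $W=w$ and $\xi$, the probability of observing the value $v(\xi)$ is $\sum_{v'}p(v'|w)\mathbf 1_{v'(\xi)=v(\xi)}$. Its average over $\xi$ is at most $p(v|w)+n^{-T}/T$. Jensen's inequality gives

$$
H\big(V(\xi)\,\big|\,W,\xi\big)\ge\mathbb E\Big[-\log\big(p(V|W)+n^{-T}/T\big)\Big]. \tag{12}
$$

Assign the $N_s\ge n$ goals to the vertices of layer $k$ as evenly as possible. For each goal, let the policy always move to a successor from which the assigned vertex is still reachable. This is a Markov policy, and it succeeds by (G2).

Now $V_k$ is a function of $G$, and each of its values has probability at most $2/n$. By (12) with constant $W$,

$$
I(G;S_K)=H\big(V_k(\xi)\,\big|\,T,\xi\big)\ge\mathbb E[T]\,L-O(1).
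$$

This is the first claim of Proposition 6.1.

### B.3 The upper bound on empowerment

For each $n$, fix a policy attaining $\mathrm{Emp}$. Pass to a subsequence along which $\mathrm{Emp}/L$ tends to its upper limit. We ignore the constant action $A_0$.

**Step 1: Reduction to nearly uniform distributions.** The vector $\mathbf O:=(V_0,\dots,V_k,A_1,\dots,A_k)$ takes at most $n^{2k+1}$ values. For each nonempty set $F$ of its coordinates, let $\Theta_F:=\lfloor\log(1/p(\mathbf O_F))\rfloor$, and let $\Theta:=(\Theta_F)_F$.

With probability at least $1-1/n$, we have $p(\mathbf O)\ge n^{-2k-2}$. On this event, $\Theta$ takes at most $L^{C-1}$ values, for some constant $C$. Call a value of $\Theta$ *good* if its probability is at least $L^{-C}$. There are at most $L^C$ good values, and the others have total probability at most $1/n+1/L$.

Merge the other values into one, obtaining $\Theta'$. We have $I(A;S_K)\le H(\Theta')+I(A;S_K|\Theta')$ and $\log N_s=O(L)$. Hence some good value $\vartheta$ satisfies

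$$
\mathrm{Emp}\le I(A;S_K|\Theta=\vartheta)+O(\log L).
$$

Let $p'$ and $H'$ denote probability and entropy conditional on $\Theta=\vartheta$. Under $p'$, the variable $\mathbf O_F$ has at most $e^{\vartheta_F+1}$ values, each of probability at most $L^Ce^{-\vartheta_F}$. Pass to a further subsequence along which every $\vartheta_F/L$ converges, and call the limit $\bar H(\mathbf O_F)$. Then

$$
\frac{H'(\mathbf O_F)}L\to\bar H(\mathbf O_F),\qquad
\frac1L\log\frac1{p'(\mathbf O_F)}\to\bar H(\mathbf O_F)\quad\text{in }p'\text{-probability}. \tag{13}
$$

Conditional versions of (13) follow by subtraction. The limits $\bar H$ obey the usual entropy identities and inequalities.

Define

$$
\alpha_t:=\bar H(V_t|A_{1:t}),\qquad\alpha:=\alpha_k,\qquad\beta:=\bar H(V_k)-\alpha .
$$

The pair $(T,\xi)$ is independent of $\mathbf O$, so it keeps its law and its independence under $p'$. For each value of $T$, we have $H'(V_k(\xi)|\xi)\le(\min\{T,\alpha+\beta\}+o(1))L$. By (12) and (13), we also have $H'(V_k(\xi)|A,\xi)\ge(\min\{T,\alpha\}-o(1))L$. Therefore

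$$
\lim\frac{\mathrm{Emp}}L\le\mathbb E\big[\min\{T,\alpha+\beta\}-\min\{T,\alpha\}\big]=\int_\alpha^{\alpha+\beta}\Pr(T>u)\,du .
$$

It remains to prove properties 1 and 2.

**Notation for Steps 2–4.** Fix $0\le j\le t\le k$ and let $W:=A_{1:j}$. Define

$$
h_r:=\bar H(V_r|W),\qquad e_r:=\bar H(V_{r-1},V_r|W),\qquad x_r:=e_r-h_{r-1},\qquad y_r:=e_r-h_r .
$$

Thus $x_r$ measures how much the walk branches at step $r$, and $y_r$ measures how much it merges. By (G1), $x_r,y_r\in[0,\lambda_r]$. Also, $h_r-h_{r-1}=x_r-y_r$.

**Step 2: Only merging removes hidden entropy.** We claim that

$$
\alpha_t\ \ge\ \Gamma:=h_j-\sum_{j<r\le t}y_r. \tag{14}
$$

Under $p$, the shifts $X_{j+1:t}$ are uniform and independent of $(V_j,W)$. Under $p'$, their conditional entropy given $(V_j,W)$ falls short of $\sum_{j<r\le t}\log d_r$ by a conditional relative entropy. This deficit is at most $D_{\rm KL}(p'\|p)\le C\log L$.

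Moreover, $(V_{r-1},V_r,A_r)$ determines $X_r$ up to four possibilities. Hence

$$
\bar H(V_{j:t},A_{j+1:t}|W)\ge h_j+\sigma_t-\sigma_j .
$$

On the other hand, reveal first $A_{j+1:t}$, then $V_t$, and then the remaining vertices in reverse order. This gives

$$
\bar H(V_{j:t},A_{j+1:t}|W)\le(\sigma_t-\sigma_j)+\alpha_t+\sum_{j<r\le t}y_r ,
$$

and (14) follows. Since $V_0$ is uniform under $p$, we have $\bar H(V_0)=1$. The case $j=0$ of (14) therefore gives

$$
\alpha_t\ge1-\sigma_t. \tag{15}
$$

**Step 3: An entropy form of (G3).** For $i<i'$, let $m:=\min_{i<r\le i'}e_r$. We claim that

$$
m\le\max\{h_i,\ h_{i'},\ h_i+h_{i'}+\sigma_{i'}-\sigma_i-1\}. \tag{16}
$$

Fix $\delta>0$. Given a value $w$ of $W$, call a path $(v_i,\dots,v_{i'})$ *typical* if

$$
p'(v_i|w)\ge n^{-h_i-\delta},\qquad p'(v_{i'}|w)\ge n^{-h_{i'}-\delta},\qquad p'(v_{r-1},v_r|w)\le n^{-m+\delta}\ \text{ for all }i<r\le i' .
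$$

By (13), for large $n$ there is a $w$ under which typical paths have probability at least $\frac12$. Their endpoints lie in sets of sizes at most $n^{h_i+\delta}$ and $n^{h_{i'}+\delta}$.

Take a maximal edge-disjoint family of typical paths. Every typical path uses an edge of this family, and each such edge has conditional probability at most $n^{-m+\delta}$. The family therefore contains at least $n^{m-\delta}/(2k)$ paths. Compare with (G3), let $n\to\infty$, and then let $\delta\to0$. This proves (16).

**Step 4: Little hidden entropy forces a bottleneck.** We claim that

$$
\alpha_t\ge\min\Big\{1-\sigma_t+\sigma_j,\ \min_{j\le r\le t}\bar H(V_r|A_{1:j})\Big\}. \tag{17}
$$

*Case 1: There are indices $j<r\le r'\le t$ with $x_r>0$ and $y_{r'}>0$.* Choose them with $r'-r$ minimal. Then $y_i=0$ for $r\le i<r'$, and $x_i=0$ for $r<i\le r'$. Hence $e_r=\dots=e_{r'}=:m$, while $h_{r-1}<m$ and $h_{r'}<m$.

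Apply (16) to layers $r-1$ and $r'$. Only its third term can be as large as $m$, so

$$
h_{r-1}-y_{r'}\ge1-\sigma_{r'}+\sigma_{r-1}.
$$

Since $x_i,y_i\le\lambda_i$,

$$
\Gamma=h_{r-1}-y_{r'}-\sum_{j<i<r}x_i-\sum_{r'<i\le t}y_i\ \ge\ 1-\sigma_t+\sigma_j .
$$

*Case 2: There are no such indices.* Let $r$ be the last index in $(j,t]$ with $y_r>0$, or let $r:=j$ if there is none. Then $x_i=0$ for $j<i\le r$, and $y_i=0$ for $r<i\le t$. Hence $\Gamma=h_r$.

In both cases, (14) gives (17).

**Step 5: Property 1.** Put $\Delta_t:=\alpha_t-(1-\sigma_t)$, which is non-negative by (15). We show by strong induction on $t$ that

$$
\bar H(V_t)\le\alpha_t+\Delta_t+\lambda. \tag{18}
$$

This is immediate if $\alpha_t=1$, which includes the case $t=0$. Otherwise $\Delta_t<\sigma_t$. Let $j\in\{1,\dots,t\}$ be the smallest index with $\sigma_j>\Delta_t$, so that $\sigma_j\le\Delta_t+\lambda$. Since $\alpha_t<1-\sigma_t+\sigma_j$, inequality (17) gives an $r\in[j,t]$ with

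$$
\alpha_r\le\bar H(V_r|A_{1:j})\le\alpha_t. \tag{19}
$$

If $r=t$, then $\bar H(V_t)\le\alpha_t+\bar H(A_{1:j})\le\alpha_t+\sigma_j$, which implies (18). If $r<t$, then (G1) and the induction hypothesis give

$$
\bar H(V_t)\le\bar H(V_r)+\sigma_t-\sigma_r\le2\alpha_r-1+\sigma_t+\lambda\le\alpha_t+\Delta_t+\lambda .
$$

This completes the induction. Since $\Delta_k=\alpha$, the case $t=k$ of (18) reads $\beta\le\alpha+\lambda$.

**Step 6: Property 2.** Suppose $\sigma_{k-1}\le\frac12$. If $\alpha\ge\sigma_{k-1}$, take $j=k$ and use $\beta\le1$.

Otherwise, choose $j<k$ with $\sigma_{j-1}\le\alpha<\sigma_j$. As in Step 5, (19) holds with $t=k$ for some $r\in[j,k]$. If $r<k$, then (15) gives $\alpha\ge\alpha_r\ge1-\sigma_r\ge\frac12\ge\sigma_j$, a contradiction. So $r=k$, and $\beta\le\bar H(A_{1:j})\le\sigma_j$.

This completes the proof of Proposition 6.1. $\square$

### B.4 Proofs of the sharpness statements

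*Theorem 4.1(2).* Take $k=2$, $\sigma_1=\frac12$, and $T=1$. By (G2), all $n$ final states are surely reachable, and no other state occurs at time $K=3$. By property 2, either $\beta\le\frac12$ or $\alpha\ge\frac12$. In both cases, the integral in Proposition 6.1 is at most $\frac12$. Theorem 4.1(1) gives the matching lower bound. $\square$

*Theorem 4.1(3).* Take $\sigma_r=r/k$ and $T=1$. The integral in Proposition 6.1 is at most $\min\{\alpha+\frac1k,(1-\alpha)^+\}\le\frac12+\frac1{2k}$.

Now add one step without adding states. Partition $\mathcal S$ into $n$ nonempty blocks of size at most $d:=\lceil N_s/n\rceil\le n^{1/k+o(1)}$, one for each final state. At each final state, let an action $A'\in\{1,\dots,d\}$ select any state of its block deterministically. Every state is then surely reachable at time $K:=k+2$.

Since $S_K$ is a function of $(V_k,A')$, every policy satisfies

$$
I(A_{1:k},A';S_K)\le I(A_{1:k};V_k)+2\log d\le\Big(\frac12+\frac5{2k}+o(1)\Big)L .
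$$

It remains to choose $k>3/\varepsilon$ and use $L\le\log N_s$. $\square$

*Theorem 5.2(2).* Take $\sigma_r=r/k$. Define $\tau(u):=2^jx$ for $u\in[2^{-j},2^{1-j})$ and $j\in\mathbb Z$. Choose $T$ with

$$
\Pr(T>u)=\min\{1,\tau(u)\}\quad\text{for }0<u<1,\qquad\Pr(T>1)=0 .
$$

This $T$ has finite support in $\{1,\frac12,\frac14,\dots\}$, and

$$
\mathbb E[T]=\sum_{j\ge1}2^{-j}\min\{1,2^jx\}=\Psi(x).
$$

Since $2\tau(2u)=\tau(u)$, the integral $\int_\alpha^{2\alpha}\tau$ does not depend on $\alpha>0$, and it equals $x$. By property 1,

$$
\int_\alpha^{\alpha+\beta}\Pr(T>u)\,du\le x+\frac1k .
$$

Because $L\le\log N_s\le(1+\frac1k+o(1))L$, Proposition 6.1 gives

$$
\frac{\mathrm{Emp}}{\log N_s}\le x+\frac1k+o(1),\qquad\frac{I_{\rm goal}}{\log N_s}\ge\frac{\Psi(x)}{1+1/k}-o(1).
$$

Any $k\ge2$ with $k>1/\varepsilon$ suffices. $\square$

*Theorem 5.3(2).* For $K=2$, let the first action select one of $n$ absorbing states deterministically. Then $\mathrm{Emp}=\log n$ and $I_{\rm goal}\ge\log n-\log2$.

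For $K\ge3$, let $k:=K-1$ and let $R\ge2$ be a power of two. Take $\sigma_j:=R^{j-k}$ for $1\le j\le k$, so that $\sigma_{k-1}\le\frac12$. Choose $T\in\{\sigma_1,\dots,\sigma_k\}$ with

$$
\Pr(T>u)=R^{1-j}\qquad\text{for }\sigma_{j-1}\le u<\sigma_j .
$$

Then $\mathbb E[T]=\sum_jR^{1-j}\lambda_j\ge k(1-1/R)\,\sigma_1$. By property 2, for some $j$,

$$
\int_\alpha^{\alpha+\beta}\Pr(T>u)\,du\le\sigma_j\Pr(T>\sigma_{j-1})=\sigma_1 .
$$

Thus $\mathrm{Emp}\le(\sigma_1+o(1))L$, while $I_{\rm goal}\ge k(1-1/R)\sigma_1L-O(1)$. Taking $R>k/\varepsilon$ and then $n$ large completes the proof. $\square$
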